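\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\I}{\mathcal{I}}
\newcommand{\Ib}{\bar{\mathcal{I}}}
\newcommand{\A}{\mathbb{A}}

\begin{document}
\title{A short proof of the existence condition for a threshold-switching moving target defense}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Umsonst, Sar{\i}ta\c{s}, D\'an and Sandberg characterized by one inequality when a defender can randomize over finitely many detector thresholds in a Bayesian Nash equilibrium against a stealthy attacker of unknown type. We give a short, self-contained proof of their theorem. The defender's equilibrium strategies are the minimizers of a convex function that is linear near each vertex of the probability simplex. Reading off the coefficients there settles necessity, sufficiency and the case of equality together. No induced matrix game, elimination of dominated actions or fixed-point theorem is needed. Like the original proof, ours requires that each attacker type either has zero payoff or has a maximal stealthy payoff that is positive and strictly increasing in the threshold. Positivity is tacit in the original, and we show that it cannot be dropped. We also rederive the closed-form equilibrium, for any number of types whose maximal payoffs are proportional.
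\end{abstract}

\section{Introduction}
\label{sec:Introduction}
A control system that receives its measurements over a network can be misled by anyone able to alter them. An anomaly detector restricts such alterations, but only as far as its threshold allows. A low threshold burdens the operator with false alarms, and a high one leaves room for harmful attacks that raise no alarm.

Umsonst \emph{et al.}~\cite{USDS} proposed to draw the threshold at random, as a moving target defense (MTD). They modeled the operator's uncertainty about the attacker's objective by a Bayesian game. Their main theorem says that randomization occurs in some equilibrium exactly when the expected impact admitted by the highest threshold is at least the false-alarm cost that this threshold saves over the second highest. The purpose of this paper is to prove that theorem more simply.

\subsection{Contribution}
The proof of \cite[Theorem~1]{USDS} passes to an induced $m\times m^{n_\phi}$ bimatrix game, for $m$ thresholds and $n_\phi$ attacker types.\footnote{All result numbers from \cite{USDS}, and all comments on it, refer to the arXiv version.} Necessity comes from a three-case lemma on dominated actions. Sufficiency comes from Nash's existence theorem \cite{Nash} and a lemma on best responses, with a separate construction when the condition holds with equality.

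Our proof has two steps. Lemma~\ref{lem:Min} identifies the defender's equilibrium strategies with the minimizers of its worst-case cost. These form a nonempty convex set, so an MTD fails to exist exactly when this set is a single vertex of the simplex. The proof of Theorem~\ref{thm:Main} decides when that happens by comparing $m$ numbers. The only existence theorem used in either step is the extreme value theorem.

We keep the model of \cite{USDS}, including the continuum of attacks and the types with zero payoff or zero prior. We state one positivity hypothesis that is used there without mention. The theorem is false without it, and Remark~\ref{rem:Zero} shows that our argument still covers every instance in which the statement is true. Finally, we give short derivations of a linear program for the MTD and, for types with proportional impacts, of the closed-form equilibrium.

\subsection{Related Work}
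The existence condition for one attacker type is due to Umsonst \emph{et al.}~\cite{USS}. For several types, we know of no proof other than that of \cite{USDS}. From that paper we take the idea of singling out one optimal attack per threshold. The $m$ numbers that we compare also occur there, in the search for pure equilibria. What we add is that, by convexity, this one comparison decides the whole theorem.

Random thresholds have also been studied in adversarial classification, for example by Lis\'y \emph{et al.}~\cite{LKP}. Dritsoula \emph{et al.}~\cite{DLM} use the fact that a false-alarm cost beyond the attacker's influence leaves a game strategically zero-sum, a notion that goes back to Moulin and Vial~\cite{MV}. Closest to our first step are Roussillon and Loiseau~\cite{RL}. In a Bayesian classification game, they show that the defender plays a min-max strategy in equilibrium, and they compute one by linear programming.

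Lemma~\ref{lem:Min} is thus an instance of a known principle, and we prove it only to leave no work to a citation. Its proof is a form of the classical nearest-point proof of the minimax theorem \cite{vNM}, written with a sum of squared positive parts as in \cite{BvN}.

\subsection{Notation}
We write $\Delta$ for the probability simplex in $\mathbb{R}^m$ and $e_1,\ldots,e_m$ for its vertices. The tail sums of $p\in\Delta$ are $s_j(p)=p_j+\cdots+p_m$. The symbol $\mathbf{1}_{\{D\}}$ equals one if $D$ holds and zero otherwise.

\section{System Model}
\label{sec:Model}
This section recalls the parts of the model in \cite{USDS} that enter the game. The plant and the controller affect it only through the attacker's payoff functions, so we omit their equations.

\subsection{Detector Model}
The detector processes a residual $r(k)\in\mathbb{R}^{n_y}$ according to
\begin{align*}
x_D(k+1)&=\theta(x_D(k),r(k)),\\
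y_D(k+1)&=d(x_D(k),r(k)),
\end{align*}
where $x_D(k)\in\mathbb{R}^{n_D}$. It raises an alarm when $y_D$ exceeds $J_D(\tau)$. Here $\tau$, the mean time between false alarms, takes one of $m\geq2$ values $1\leq\tau_1<\cdots<\tau_m$.

\begin{assumption}
\label{as:Detector}
The maps $\theta$ and $d$ are continuous and vanish at the origin, $d$ is coercive, and $J_D$ is positive and strictly increasing.
\end{assumption}

\subsection{Attacker Model}
The attacker replaces the residual by a sequence $a=(a(0),\ldots,a(N-1))$ of its choice. Its action is the pair $z=(a,x_D(0))\in\mathbb{R}^{Nn_y+n_D}$. Let $\A_i$ be the set of actions for which $y_D(k)\leq J_D(\tau_i)$ for $k=1,\ldots,N$. Then $0\in\A_1\subseteq\cdots\subseteq\A_m$. Each $\A_i$ is closed by continuity, and it is bounded because coercivity bounds every pair $(x_D(k),a(k))$.

An attacker of type $\phi\in\{1,\ldots,n_\phi\}$ has a continuous objective $f_\phi$ and receives
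\begin{align*}
\mathfrak{p}(\tau_i,z|\phi)=\mathbf{1}_{\{z\in\A_i\}}f_\phi(a).
\end{align*}
By compactness, the \emph{impact} $\I_j^\phi=\max_{z\in\A_j}f_\phi(a)$ is attained. We fix a maximizer $z_j^\phi$.

\begin{assumption}
\label{as:Increasing}
Each type is either \emph{passive}, meaning $f_\phi\equiv0$, or \emph{active}, meaning $0\leq\I_1^\phi<\cdots<\I_m^\phi$.
\end{assumption}

\begin{assumption}
\label{as:Positive}
Every active type has $\I_1^\phi>0$.
\end{assumption}

\subsection{Defender Model}
The defender pays $\gamma_i+\mathfrak{p}(\tau_i,z|\phi)$, where $\gamma_i=c_\mathrm{F}/\tau_i$ is the false-alarm cost and $c_\mathrm{F}>0$. Thus $\gamma_1>\cdots>\gamma_m$. Type $\phi$ has prior probability $\pi_\phi\geq0$, and we denote the expected impacts by
\begin{align*}
\Ib_j=\sum_{\phi=1}^{n_\phi}\pi_\phi\I_j^\phi.
\end{align*}

\subsection{Discussion of the System Model}
Assumptions~\ref{as:Detector} and~\ref{as:Increasing} come from \cite[Assumptions~2, 3 and~8]{USDS}. The bound $\I_1^\phi\geq0$ is built into the definition of the impact in \cite[Section~IV]{USDS}, which equates it with the maximum of $\mathfrak{p}$ over all attacks, including the detected ones.

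Assumption~\ref{as:Positive} is not listed in \cite{USDS}. It is used in Lemma~2 of that paper, which asserts that the best response to each threshold, including $\tau_1$, is unique. We examine its role in Remark~\ref{rem:Zero}.

\section{Problem Formulation}
\label{sec:Problem}
The defender selects $\tau_i$ with probability $p_i$, where $p\in\Delta$. Type $\phi$ draws its action from a Borel probability measure $q_\phi$, and $q=(q_1,\ldots,q_{n_\phi})$. The expected payoff of type $\phi$ and the expected cost of the defender are
\begin{align*}
u_\phi(p,q_\phi)&=\sum_{i=1}^m p_i\int\mathfrak{p}(\tau_i,z|\phi)\,dq_\phi(z),\\
C(p,q)&=\gamma^Tp+\sum_{\phi=1}^{n_\phi}\pi_\phi u_\phi(p,q_\phi).
\end{align*}
A pair $(p^*,q^*)$ is a \emph{Bayesian Nash equilibrium} if $p^*$ minimizes $C(\cdot,q^*)$ and each $q_\phi^*$ maximizes $u_\phi(p^*,\cdot)$. We then call $p^*$ an \emph{equilibrium strategy}.

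\begin{definition}
An \emph{MTD strategy} is an equilibrium strategy that is not a vertex of $\Delta$.
\end{definition}

The two problems posed in \cite{USDS} are the following.

\begin{problem}
\label{prob:Exist}
Decide whether the game has an MTD strategy.
\end{problem}

\begin{problem}
\label{prob:Compute}
Find one when it does.
\end{problem}

\section{Convex Formulation}
\label{sec:Convex}
We first compute what type $\phi$ can earn against $p$. An attack outside $\A_m$ earns zero. An attack that lies in $\A_j$ and in no earlier set earns $s_j(p)f_\phi(a)\leq s_j(p)\I_j^\phi$. The attack $z_j^\phi$ earns exactly $s_j(p)\I_j^\phi\geq0$, since for an active type it lies in no earlier set. Hence the defender's worst-case cost $F(p)=\max_qC(p,q)$ equals
\begin{align}
\label{eq:F}
F(p)=\gamma^Tp+\sum_{\phi=1}^{n_\phi}\pi_\phi\max_{1\leq j\leq m}s_j(p)\I_j^\phi,
\end{align}
which is continuous and convex. Moreover, $C(p,q)=F(p)$ exactly when every type with positive prior plays a best response to $p$.

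Let $Q$ be the set of profiles in which each type $\phi$ mixes over $z_1^\phi,\ldots,z_m^\phi$. We identify $Q$ with a product of simplices. On $Q$, the function $C(p,\cdot)$ is affine and has maximum $F(p)$.

\begin{lemma}
\label{lem:Min}
Under Assumptions~\ref{as:Detector} and~\ref{as:Increasing}, the equilibrium strategies are exactly the minimizers of $F$ on $\Delta$.
\end{lemma}

\begin{IEEEproof}
If $(p^*,q^*)$ is an equilibrium, then for all $p\in\Delta$,
\begin{align*}
F(p^*)=C(p^*,q^*)\leq C(p,q^*)\leq F(p).
\end{align*}

Conversely, let $p^*$ minimize $F$. Put
\begin{align*}
g_i(q)=\max\{F(p^*)-C(e_i,q),\,0\},
\end{align*}
and let $q^*$ minimize $\sum_ig_i^2$ on $Q$. Suppose that $\sigma=\sum_ig_i(q^*)$ is positive, and set $\hat p=g(q^*)/\sigma\in\Delta$. For $q\in Q$, the derivative of $\sum_ig_i^2$ at $q^*$ in the direction $q-q^*$ is $2\sigma\big(C(\hat p,q^*)-C(\hat p,q)\big)$, and it is nonnegative. Therefore $F(\hat p)=C(\hat p,q^*)$. But $\hat p_i>0$ only if $C(e_i,q^*)<F(p^*)$, so $F(\hat p)<F(p^*)$, a contradiction.

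Thus $g(q^*)=0$, and for all $p\in\Delta$,
\begin{align*}
C(p,q^*)\geq F(p^*)\geq C(p^*,q^*).
\end{align*}
So $p^*$ is a best response to $q^*$. Taking $p=p^*$ gives $C(p^*,q^*)=F(p^*)$, so every type with positive prior plays a best response to $p^*$. Assigning best responses to the remaining types leaves $C$ unchanged and yields an equilibrium.
\end{IEEEproof}

\section{Bayesian Nash Equilibrium-based MTD}
\label{sec:Existence}
It remains to see how $F$ behaves at the vertices of $\Delta$. We look at the smallest case before treating the general one.

\subsection{An illustrative example}
For two thresholds and one active type with $\I_1>0$, \eqref{eq:F} reads
\begin{align}
\label{eq:Example}
F(p)=\gamma_1-(\gamma_1-\gamma_2)p_2+\max\{\I_1,\,p_2\I_2\}.
\end{align}
As $p_2$ grows, $F$ decreases until $p_2=\I_1/\I_2$ and then has slope $\gamma_2+\I_2-\gamma_1$. If this slope is negative, $e_2$ is the only minimizer. Otherwise $p_2=\I_1/\I_2$ gives an MTD strategy. The slope at the last vertex therefore decides the question.

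\subsection{Existence of an MTD strategy (Problem~\ref{prob:Exist})}

\begin{theorem}[Umsonst et al.~\cite{USDS}]
\label{thm:Main}
Under Assumptions~\ref{as:Detector}--\ref{as:Positive}, the game has an MTD strategy if and only if
\begin{align}
\label{eq:Condition}
\frac{c_\mathrm{F}}{\tau_{m-1}}\leq\frac{c_\mathrm{F}}{\tau_m}+\sum_{\phi=1}^{n_\phi}\pi_\phi\I_m^\phi.
\end{align}
\end{theorem}

\begin{IEEEproof}
The minimizers of $F$ form a nonempty convex set. By Lemma~\ref{lem:Min}, there is thus no MTD strategy exactly when some vertex $e_l$ is the only minimizer of $F$.

At $p=e_l$, the numbers $s_j(p)\I_j^\phi$ are $\I_1^\phi,\ldots,\I_l^\phi,0,\ldots,0$. For an active type the $l$th is strictly the largest, and it remains so for $p$ near $e_l$. Hence, near $e_l$, $F$ equals the linear function $\gamma^Tp+s_l(p)\Ib_l$, whose coefficients are
\begin{align}
\label{eq:Coefficients}
\gamma_1,\ \ldots,\ \gamma_{l-1},\ \gamma_l+\Ib_l,\ \ldots,\ \gamma_m+\Ib_l.
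\end{align}
By convexity, $e_l$ is the only minimizer of $F$ exactly when it is a strict local minimizer, that is, when the $l$th coefficient is smaller than all the others. Since $\gamma_1>\cdots>\gamma_m$, this happens exactly when $l=m$ and $\gamma_m+\Ib_m<\gamma_{m-1}$. The last inequality is the negation of \eqref{eq:Condition}.
\end{IEEEproof}

\begin{remark}
\label{rem:Zero}
Assumption~\ref{as:Positive} cannot be dropped. Take $m=2$, $N=n_y=1$, the stateless detector $d(r)=r^2$, and a single type with $f(a)=a^2-J_D(\tau_1)$. The listed assumptions of \cite{USDS} hold, and $\I_1=0<\I_2$. For small $c_\mathrm{F}$, condition \eqref{eq:Condition} holds strictly. Yet \eqref{eq:Example} becomes $\gamma_1+(\gamma_2+\I_2-\gamma_1)p_2$, whose only minimizer is $e_1$. So there is no MTD strategy.

Nothing else can go wrong. The proof above uses Assumption~\ref{as:Positive} only for $l=1$, because an active type has $\I_l^\phi>\I_1^\phi\geq0$ for $l\geq2$. Under Assumptions~\ref{as:Detector} and~\ref{as:Increasing} alone, it therefore shows that an MTD strategy exists if and only if \eqref{eq:Condition} holds and $e_1$ is not the only minimizer of $F$.
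\end{remark}

\section{Computing an MTD Strategy (Problem~\ref{prob:Compute})}
\label{sec:Computing}
The proof of the main theorem is complete. We now show that the same formulas give the computational results of \cite{USDS}.

\subsection{General case}
The program below is the defender's part of the one in \cite[Proposition~2]{USDS}; compare also \cite[Proposition~2]{RL}.

\begin{proposition}
\label{prop:LP}
Under Assumptions~\ref{as:Detector}--\ref{as:Positive}, the equilibrium strategies are the $p$-components of the solutions of
\begin{align*}
\min_{p\in\Delta,\ v\in\mathbb{R}^{n_\phi}}\quad&\gamma^Tp+\sum_{\phi=1}^{n_\phi}\pi_\phi v_\phi\\
\mathrm{s.t.}\quad&v_\phi\geq s_j(p)\I_j^\phi\quad\text{for all } j \text{ and } \phi.
\end{align*}
If \eqref{eq:Condition} is strict, all of them are MTD strategies. If it holds with equality, then $(1-\epsilon)e_m+\epsilon e_{m-1}$ is an MTD strategy whenever
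\begin{align*}
0<\epsilon\leq1-\max_{\phi\ \mathrm{active}}\I_{m-1}^\phi/\I_m^\phi.
\end{align*}
\end{proposition}

\begin{IEEEproof}
Minimizing over $v$ gives $F(p)$, so the first claim is Lemma~\ref{lem:Min}. By convexity, $e_l$ minimizes $F$ exactly when no coefficient in \eqref{eq:Coefficients} is smaller than the $l$th, that is, when $l=m$ and $\gamma_m+\Ib_m\leq\gamma_{m-1}$. If \eqref{eq:Condition} is strict, no vertex qualifies. In the case of equality $e_m$ does. At the stated mixture, $j=m$ attains every maximum in \eqref{eq:F}, so $F$ takes the value $\epsilon\gamma_{m-1}+(1-\epsilon)(\gamma_m+\Ib_m)=F(e_m)$.
\end{IEEEproof}

\begin{remark}
If the attacker observes $p$ and then plays a best response, the defender pays $F(p)$. By Lemma~\ref{lem:Min}, the defender's Bayesian Stackelberg strategies, left for future work in \cite{USDS}, are therefore its equilibrium strategies. The corresponding observation for classification games is made in \cite{RL}.
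\end{remark}

\subsection{Special case: proportional impacts}
We call the impacts \emph{proportional} if there are constants $\alpha_\phi\geq0$ with $\I_j^\phi=\alpha_\phi\Ib_j$ for all $j$ and $\phi$. This always holds for $n_\phi=1$, where the equilibrium below is that of \cite[Theorem~2]{USDS}. That the defender's formula persists for proportional impacts was observed in the numerical study of that paper.

Condition \eqref{eq:Condition} forces some active type to have positive prior, so that $0<\Ib_1<\cdots<\Ib_m$. We can then put $\rho_j=(\gamma_{j-1}-\gamma_j)/\Ib_j>0$ for $2\leq j\leq m$.

\begin{theorem}
\label{thm:Closed}
Suppose that Assumptions~\ref{as:Detector}--\ref{as:Positive} and \eqref{eq:Condition} hold and that the impacts are proportional. Let $i\geq1$ be the least index with $\sum_{j>i}\rho_j\leq1$. Put $t_j=\min\{1,\Ib_i/\Ib_j\}$ for $j\leq m$ and $t_{m+1}=0$, and define
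\begin{align*}
p_j^*=t_j-t_{j+1},\qquad
w_j=\begin{cases}0,&j<i,\\ 1-\sum_{k>i}\rho_k,&j=i,\\ \rho_j,&j>i.\end{cases}
\end{align*}
Let $q_\phi^*$ play $z_j^\phi$ with probability $w_j$. Then $(p^*,q^*)$ is a Bayesian Nash equilibrium and $p^*$ is an MTD strategy.
\end{theorem}

\begin{IEEEproof}
Condition \eqref{eq:Condition} says that $\rho_m\leq1$, so $i<m$. The vector $p^*\in\Delta$ has support $\{i,\ldots,m\}$ and is therefore not a vertex. Since $s_j(p^*)\I_j^\phi=\alpha_\phi\min\{\Ib_j,\Ib_i\}$ is maximal at every $j\geq i$, each type plays a best response. For $j\geq2$,
\begin{align*}
C(e_j,q^*)-C(e_{j-1},q^*)=(w_j-\rho_j)\Ib_j.
\end{align*}
This is zero for $j>i$ and negative for $j\leq i$, where the case $j=i$ uses the minimality of $i$. Hence every $\tau_j$ with $j\geq i$ is a best response to $q^*$, and so is $p^*$.
\end{IEEEproof}

\section{Numerical Example}
The following instance can be checked by hand. Let $(\tau_1,\tau_2,\tau_3)=(1,2,4)$ and $c_\mathrm{F}=4$, so that $\gamma=(4,2,1)$. Take two equally likely types, one passive and one with impacts $(2,4,8)$. Then $\Ib=(1,2,4)$, and \eqref{eq:Condition} reads $2\leq5$.

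Here $\rho_2=1$ and $\rho_3=\frac14$, so Theorem~\ref{thm:Closed} gives $i=2$, $p^*=(0,\frac12,\frac12)$ and $w=(0,\frac34,\frac14)$. The MTD strategy has worst-case cost $F(p^*)=\frac72$. The three fixed thresholds have worst-case costs $5$, $4$ and $5$.

\section{Conclusions}
We reproved the existence condition of \cite{USDS} for attacker types that are passive or have positive, strictly increasing impacts. The defender's equilibrium strategies minimize a convex function, so randomization is ruled out only when a vertex is a strict local minimizer. Only the highest threshold can be such a vertex, and its closest competitor is the second highest. This explains why no other threshold appears in the condition.

The argument relies on the defender's loss from an attack being the attacker's gain. When the two players value attacks differently, Lemma~\ref{lem:Min} is no longer available, and a comparable criterion for that setting is a natural next question.

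\end{document}
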